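# Learning local directed acyclic graphs of self-influencing time series from logarithmically many independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based methods for learning the causal neighborhood of a target test it against each of the other variables. We show that time series make this scan unnecessary. Assume that the system follows a time-invariant directed acyclic graph with lags at most $q$, that every series is influenced by its own previous value, and that tests correctly report d-separation. If $p$ series are measured and the Markov blanket of the target meets $k$ other series, our algorithm finds the edges at the target, with all identifiable orientations, from $k\log_2p+O_{k,q}(1)$ conditional independence tests between two single variables. If the blanket meets an unmeasured series, the first test reports this instead. The count is optimal up to the additive term. Linearly many tests become necessary if either time invariance or self-influence is dropped, or if a test may span only $q+1$ time points. Our tests have large conditioning sets, which we prove to be unavoidable. For Gaussian autoregressions with contractive coefficients, drawn at random near the target, we give finite-sample guarantees that do not assume faithfulness and do not depend on the number of unmeasured series.

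## 1. Introduction

A time course experiment follows a panel of genes, often in order to find the regulators and targets of a few of them. Two questions arise. How much of the system has to be examined to find the neighbors of one gene? And how can one know that no regulator lies among the genes that were not examined?

Deng, Geng and Li (2013) studied this local problem for stationary multivariate time series that follow a time-invariant directed acyclic graph (DAG). Their tsPCD-PCD algorithm piles the data into rows of $q+1$ consecutive time points. It screens the neighbors of the target by the max–min method (Tsamardinos, Brown and Aliferis, 2006), and repeats the screening along undirected paths until the orientations are settled. The output is local, but each screening visits every variable, and all relevant series are assumed to be measured.

Later local methods keep the scan. This holds for those of Wang et al. (2014), Gupta, Childers and Lipton (2023) and Schubert, Claassen and Magliacane (2026), and for the latent variable methods of Xie et al. (2024) and Li et al. (2026). For time series, SyPI (Mastakouri, Schölkopf and Janzing, 2021) exploits autocorrelation to examine each candidate cause with only two tests, and CEDAR (Fesanghary, 2026) builds on it. These counts are all at least linear in $p$. For general DAGs, learning the whole graph requires $\Omega(p^2)$ tests (Mokhtarian et al., 2021).

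In this paper we show that the linear and quadratic barriers disappear when each series depends on its own previous value. This is the situation in the example and simulations of Deng, Geng and Li, and it is natural for quantities that decay gradually. Under this assumption, and with correct tests, the local structure takes $k\log_2p+O_{k,q}(1)$ tests, where $k$ counts the other series in the target's Markov blanket. If all series are measured and every blanket obeys this bound, the whole graph takes $kp\log_2p+O_{k,q}(p)$ tests. Both leading terms are optimal. The local result allows the network away from the target to be dense or unmeasured. It also gives a stopping rule that certifies that all direct causes have been found, without reading the remaining series.

The reason is that a time-invariant edge is repeated in the past. A series that is left out of a conditioning set touches the target now and also touched it earlier, and its own memory joins the two contacts. Testing the target against one of its own past values therefore answers a question about all omitted series at once.

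The ingredients have precedents. Serial correlation of residuals is a classical symptom of an omitted regressor (Cochrane and Orcutt, 1949). Past values have been used to handle hidden series by Geiger et al. (2015) and Thams et al. (2024). Entner and Hoyer (2010) use time invariance to copy edges between time points, and Runge (2020) and Reale et al. (2026) use lagged parents to orient contemporaneous edges. Our search is the standard one from group testing (Du and Hwang, 2000). It also applies to independent data if the target may be tested against a whole block of variables, but that block must then be measured. What is new here is an exact group test that compares two single variables, together with the optimal counts and complete orientations that follow from it.

Section 2 gives the algorithm, Section 3 the lower bounds and Section 4 the finite-sample theory for Gaussian models. Section 5 discusses limitations. All proofs are in the supplement that follows it.

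## 2. An algorithm for the local structure of a target

### 2.1. Model, tests and notation

Let $\mathcal U$ be a finite set of series, of which a panel $O\subseteq\mathcal U$ of size $p$ is measured. We write $u_t$ for series $u$ at time $t\in\mathbb Z$, both as a variable and as a node. For a set $S$ of series, put $S_t=\{u_t:u\in S\}$ and $S_{[s,t]}=S_s\cup\dots\cup S_t$. The nodes carry a DAG $\mathcal G$ with two properties.

**(A1) Time invariance.** The graph is unchanged by time shifts, and every edge $u_s\to w_t$ has $0\le t-s\le q$, where $q\ge1$ is known.

**(A2) Self-influence.** The edge $u_{t-1}\to u_t$ is present for every $u\in\mathcal U$.

A *test* $(x,y\mid C)$ consists of two measured nodes and a finite set $C$ of other measured nodes. In Sections 2 and 3 it *accepts* if $C$ d-separates $x$ and $y$, and *rejects* otherwise. This expresses the usual assumptions of the Markov property, faithfulness and correct decisions.

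Let $\mathrm{An}(B)$ be the set of ancestors of $B$, including $B$. The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. A test $(x,y\mid C)$ rejects exactly when $x$ and $y$ are joined by a path avoiding $C$ in the moral graph of the subgraph on $\mathrm{An}(C\cup\{x,y\})$ (Lauritzen, 1996). This criterion carries over to $\mathcal G$ because either kind of connection is witnessed in a finite subgraph.

The class $[\mathcal G]$ consists of the DAGs that satisfy (A1) and have the skeleton and v-structures of $\mathcal G$. Its members satisfy (A2) and give the same test results.

Fix a target $T=a_0$ with $a\in O$, and a look-ahead $f\in\{0,\dots,q\}$. The *local structure* of $T$ consists of all edges into $T$ and all edges from $T$ to measured nodes at times at most $f$. An edge is reported as directed if its direction is the same throughout $[\mathcal G]$, and as undirected otherwise. The choice $f=0$ gives the lagged parents and the contemporaneous neighbors. The choice $f=q$ adds all measured lagged children.

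The *blanket* $\mathrm{MB}$ is the set of neighbors of $T$ in the moral graph of $\mathrm{An}(O_f)$. It consists of the parents of $T$, its children in $\mathrm{An}(O_f)$, and their other parents. All these nodes have times in $[-q,f]$. Let $K$ be the set of series that meet $\mathrm{MB}$. By (A2), $a\in K$, and we put $k=|K|-1$.

### 2.2. One test for a whole set of series

For a node $y=b_0$, write $y^*=b_{-q-1}$. This node is just too old to be a parent of $y$.

**Lemma 1.** *Let $y=b_0$, and let $C\not\ni y$ be a finite set of nodes at times at least $-q$. Suppose that the moral graph of $\mathrm{An}(C\cup\{y\})$ has a path from $y$ to another node $u_s$ that avoids $C$ and whose interior nodes have times at most $0$. If $C$ contains no $u_t$ with $t\le s$, then $C$ does not d-separate $y$ and $y^*$.*

In particular, if $(T,T^*\mid C)$ accepts for one such $C$, then every other series containing a parent of $T$ occurs in $C$. This conclusion covers unmeasured series too.

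For $a\in S\subseteq O$, define two tests:
$$
\mathsf G_1(S)=\big(T,T^*\mid (S_{[-q,f]}\cup O_f)\setminus\{T\}\big),\qquad
\mathsf G_2(S)=\big(T,T^*\mid S_{[-q,f]}\setminus\{T\}\big).
$$
Let $K_1$ be the set of series that meet $\mathrm{MB}\setminus O_f$. Then $a\in K_1\subseteq K$ and $K\setminus K_1\subseteq O$.

**Lemma 2.** *The test $\mathsf G_1(S)$ accepts if and only if $K_1\subseteq S$. When $K_1\subseteq S$, the test $\mathsf G_2(S)$ accepts if and only if $K\subseteq S$.*

### 2.3. The algorithm

The algorithm has two parts. Part I, in Table 1, finds $K$ by bisection. It does not need to know $k$.

**Table 1.** Part I: find the series in the blanket.

| Step | Action |
|---|---|
| 1 | If $\mathsf G_1(O)$ rejects, report that the blanket meets an unmeasured series, and stop. |
| 2 | Set $S=\{a\}$. Carry out step 3 for $i=1$ and then for $i=2$. |
| 3 | While $\mathsf G_i(S)$ rejects: list $O\setminus S$, find by bisection the shortest initial segment $I$ such that $\mathsf G_i(S\cup I)$ accepts, and add the last element of $I$ to $S$. |
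| 4 | Return $S$. |

Part II uses only the series in $K$. Let $V=\{u_0:u\in K\}$ be their current nodes and $W=\{u_t:u\in K,\ -q\le t\le-1\}$ their lagged nodes. For $y\in V$, another node $z\in V\cup W\cup\{y^*\}$, and $C\subseteq V\setminus\{y,z\}$, abbreviate
$$
[y,z\mid C]=\big(y,z\mid C\cup(W\setminus\{z\})\big).
$$

Call $y\in V$ *closed* if all its parents lie in $V\cup W$, and let $\Gamma$ be the set of closed nodes. Let $\mathcal G^\circ$ be the DAG on $V\cup W$ formed by the edges of $\mathcal G$ that point into $\Gamma$. For $y\in\Gamma$, we say that a set $C\subseteq V\setminus\{y,z\}$ *cuts $y$ from $z$* if

- $z\in\Gamma\cup W$ and $[y,z\mid C]$ accepts, or
- $z\in V\setminus\Gamma$ and $[y,y^*\mid C]$ accepts.

The second case uses the existence of a parent outside $K$ without identifying it. This is what removes the need to follow undirected paths away from the target.

**Table 2.** Part II: find and orient the edges.

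| Step | Action |
|---|---|
| 1 | Perform all tests $[y,z\mid C]$. |
| 2 | Put $y$ in $\Gamma$ if $[y,y^*\mid C]$ accepts for some $C$. |
| 3 | Join $y\in\Gamma$ to another node $z\in V\cup W$ if no set cuts $y$ from $z$. Direct this edge into $y$ if $z\notin\Gamma$. |
| 4 | For each path $y-x-z$ with $x,y\in\Gamma$ and $y,z$ nonadjacent, orient $y\to x\leftarrow z$ if some set not containing $x$ cuts $y$ from $z$. |
| 5 | Apply the four rules of Meek (1995). |
| 6 | Return the edges at $T$. For each edge $a_{-j}\to c_0$ with $1\le j\le f$, also return $T\to c_j$. |

Put $\tau(k,q)=(q+1)(k+1)^22^k+k+3$.

**Theorem 1.** *Assume (A1), (A2) and that tests report d-separation. If $K\not\subseteq O$, the algorithm reports this after one test. Otherwise it returns the local structure of $T$ after at most*
$$
k\lceil\log_2p\rceil+\tau(k,q)
$$
*tests. In that case no unmeasured node is a parent of $T$ in any member of $[\mathcal G]$. All tests lie within $q+f+2$ consecutive time points.*

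If it is known that no node has more than $h$ contemporaneous parents, the proof shows that part II needs only sets with $|C|\le h$. It then uses at most $(q+1)(k+1)^{h+2}$ tests.

The next two results make the assumptions of Theorem 1, with $f=0$.

**Corollary 1.** *Let $O=\mathcal U$. Suppose that the blanket of each node within contemporaneous distance $d$ of $T$ meets at most $k$ other series. Then the local structures of all these nodes can be learned from $O_{k,q,d}(\log 2p)$ tests. If the bound $k$ holds at every node, then $[\mathcal G]$ can be learned from $p\{k\lceil\log_2p\rceil+\tau(k,q)\}$ tests.*

**Corollary 2 (stopping rule).** *Suppose that series can be measured on request, and list $\mathcal U$ in any order starting with $a$. Define $K$ and $k$ for the panel $\mathcal U$, and let $R$ be the last position of a member of $K$. Without knowing $R$, one can find all parents of $T$ and all undirected edges at $T$, marked as in the local structure, by reading fewer than $2R$ series and making at most $(k+1)\lceil\log_2R\rceil+\tau(k,q)$ tests.*

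Thus a good prior ranking makes the cost independent of the size of the system, and a poor ranking does not harm correctness. Independent Gaussian observations allow no such rule, since an unread parent can be absorbed into the noise of $T$.

### 2.4. An example

Take $q=1$, $f=0$ and $p=2^{14}$. Besides the self-edges, suppose that
$$
b_{t-1}\to a_t,\qquad e_t\to a_t,\qquad a_t\to c_t,\qquad w_t\to c_t.
$$
Let there be no further edges into $a$ or $c$ and no further contemporaneous edges out of $a$. The remaining graph is arbitrary. Then $K_1=\{a,b,c\}$ and $K=\{a,b,c,e,w\}$.

If $S$ omits $b$, then $\mathsf G_1(S)$ rejects because of the path
$$
a_0\leftarrow b_{-1}\leftarrow b_{-2}\leftarrow b_{-3}\to a_{-2}.
$$
If $S$ omits $c$, it rejects because conditioning on $c_0$ opens the path
$$
a_0\to c_0\leftarrow c_{-1}\leftarrow c_{-2}\leftarrow a_{-2}.
$$
Part I takes at most 63 tests. Part II takes at most 800, each conditioning on at most nine variables. A single scan of the piled variables would take 32,767 tests.

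## 3. Lower bounds on the number of tests

In this section all series are measured. A procedure may be adaptive and randomized, sees only the decisions of its tests, and makes at most $Q$ of them. It must be correct with probability at least $2/3$ on every graph of the class considered.

**Theorem 2.** *Let $1\le k\le p-2$. Consider finding the parents of $T$ over the graphs that satisfy (A1) and (A2) and in which the blanket of $T$ meets at most $k$ other series.*

*(a) We have $Q\ge\log_2\binom{p-1}{k}-1$, even if arbitrary yes/no questions are allowed. To learn the whole graph when $f=0$ and every blanket obeys this bound, $Q\ge p\log_2\binom{p-1}{k}-1$ is necessary.*

*(b) We have $Q\ge(p-1)/6$, already for $k=1$, after any one of the following changes:*

- *(i) each test must lie within $q+1$ consecutive time points;*
- *(ii) one unknown series may violate (A2);*
- *(iii) the graph need not be invariant under time shifts.*

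*(c) If each test may involve at most $r$ series, where $k\le r\le p-1$, then $Q\ge\frac16\{(p-1)/r\}^k$.*

By (a), the optimal counts for fixed $k$ and $q$ are $k\log_2p+O(1)$ locally and $kp\log_2p+O(p)$ globally. Part (b)(i) applies to every procedure that sees only test decisions on rows of $q+1$ time points. By Theorem 1 with $f=0$, adding one time point to each row lowers the cost from linear to logarithmic. Part (c) explains the large conditioning sets of part I.

## 4. Tests on piled data for Gaussian DAG models

Our tests rely on indirect dependences, and time invariance ties together the coefficients along the paths that produce them. One must therefore ask whether these dependences cancel, or fade as the system grows. We show that typically neither happens.

Let $\mathcal G$ satisfy (A1) and (A2), and consider the centered stationary solution of
$$
w_t=\sum_{(u,l):\,u_{t-l}\to w_t}\theta_{u,w,l}\,u_{t-l}+\varepsilon_{w,t},\qquad w\in\mathcal U .
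$$
The errors are independent $N(0,\sigma_w^2)$ variables with $1/L\le\sigma_w^2\le L$. Let $\bar K$ be the set $K$ for the panel $\mathcal U$. Let $K^+$ consist of $\bar K$ and the series with an edge into $\bar K$.

**(A3)** The coefficients of edges with an end in a series of $K^+$ are drawn independently from densities on $[-\gamma,\gamma]$ that are bounded by $L$. The other coefficients are fixed. For all values in this cube and every series $w$,
$$
\sum_{u,l}|\theta_{u,w,l}|\le\rho\quad\text{and}\quad\sum_{u,l}|\theta_{w,u,l}|\le\rho,\qquad\text{where }\rho<1 .
$$

We observe $m$ independent replicates of length $n\ge q+f+2$, all with the same coefficients. They are piled into $N=m(n-q-f-1)$ overlapping rows of $q+f+2$ time points. The composite likelihood ratio statistic of Deng, Geng and Li for a test is $-N\log(1-\hat r^2)$, where $\hat r$ is the partial correlation computed from the second moments of the rows. We reject when $|\hat r|>\kappa/2$.

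**Theorem 3.** *Under (A1)–(A3) there is a constant $M=M(q,\gamma,\rho,L)$ such that, for $0<\delta\le1/2$, each of the following holds with probability at least $1-\delta$ over the coefficients and the data.*

*(a) Suppose that $\bar K\subseteq O$. If $\kappa=\{\delta/\log_2(2p)\}^M$ and $N\ge p\kappa^{-3}$, the algorithm returns the local structure of $T$ within the number of tests stated in Theorem 1.*

*(b) Fix $C\subseteq O_{[-q,0]}\setminus\{T\}$, with no assumption on the panel. Let $\kappa=\delta^M$ and $N\ge(|C|+2)\kappa^{-3}$. The test $(T,T^*\mid C)$ accepts if $C$ is the parent set of $T$. It rejects if some series other than $a$, measured or not, contains a parent of $T$ and has no node in $C$.*

Neither sample size depends on $|\mathcal U|$, and the second does not depend on $p$. A single replicate is allowed.

## 5. Discussion

Dependence over time is often treated as something that tests must be corrected for. Under time invariance and self-influence, it also lets one test speak for all omitted series. The number of tests becomes logarithmic, and the absence of unmeasured direct causes becomes a hypothesis that can be checked.

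The results have limits. We count tests rather than arithmetic operations. Part I conditions on much of the panel, so Theorem 3(a) needs more rows than measured series. With few observations, a practical use is to check a proposed parent set on fresh data by Theorem 3(b). The term $\tau(k,q)$ is exponential in $k$, in line with the clique lower bounds known for general DAGs (Franquesa Monés, Zhang and Uhler, 2026). When the blanket meets an unmeasured series, the algorithm detects this but returns no graph. Finally, (A3) is stronger than stability, the exponent $M$ is not explicit, and we have not studied the method numerically.

## Supplement: proofs

### A. The algorithm

**Proof of Lemma 1.** By (A2), an ancestral set is closed under backward time shifts. In particular $\mathrm{An}(C\cup\{y,y^*\})=\mathrm{An}(C\cup\{y\})$. By (A1), a backward shift of an edge of the moral graph of this set is again such an edge.

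Let $\pi$ be the given path. Follow $\pi$ from $y$ to $u_s$, then the self-edges from $u_s$ back to $u_{s-q-1}$. Then follow the copy of $\pi$ shifted back by $q+1$, in reverse, to $y^*$. The first two pieces avoid $C$ by hypothesis. The remaining nodes have times at most $-q-1$, so they also avoid $C$. This walk contains a path from $y$ to $y^*$ that avoids $C$. ∎

**Proof of Lemma 2.** The ancestral set for $\mathsf G_1(S)$ is $\mathrm{An}(O_f)$. If $K_1\subseteq S$, the conditioning set contains all moral neighbors of $T$, and the test accepts. Otherwise some $u_s\in\mathrm{MB}\setminus O_f$ has $u\notin S$. The only node of series $u$ that can be conditioned on is $u_f$. This happens only when $u\in O$, and then $s<f$. Lemma 1, applied to the moral edge between $T$ and $u_s$, gives rejection.

Now let $K_1\subseteq S$. The ancestral set for $\mathsf G_2(S)$ is contained in $\mathrm{An}(O_f)$, so the test accepts if $K\subseteq S$. For the converse, let $c_j$ be a child of $T$ in $\mathrm{An}(O_f)$. Either $c=a$, or $c_{j-1}\in\mathrm{MB}\setminus O_f$ by (A2). In both cases $c\in S$. Thus all these children are conditioned on, and every node of $\mathrm{MB}$ is a moral neighbor of $T$ in the ancestral set for $\mathsf G_2(S)$. If $u_s\in\mathrm{MB}$ and $u\notin S$, no node of series $u$ is conditioned on, and Lemma 1 gives rejection. ∎

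The next two lemmas hold for any set $K$ of measured series.

**Lemma 3.** *Steps 2–4 of Table 2 correctly identify $\Gamma$ and the skeleton and v-structures of $\mathcal G^\circ$.*

**Proof.** We use two observations.

(O1) *If there is a directed path in $V\setminus C$ from a node $e\notin\Gamma$ to $y$, possibly with $e=y$, then $[y,y^*\mid C]$ rejects.* Indeed, $e$ has a parent $u_s$ with $u\notin K$. Extend the path to $u_s$ and apply Lemma 1.

(O2) *For $y\in\Gamma$, let $C_y$ be its set of parents in $V$. Then $[y,z\mid C_y]$ accepts whenever $z$ is neither a parent nor a descendant of $y$.* Indeed, the conditioning set contains all parents of $y$ and no descendant. This applies in particular to $z=y^*$.

*Step 2.* This is correct by (O1) with $e=y$ and by (O2).

*Step 3.* Let $y\in\Gamma$, and first let $z\in\Gamma\cup W$. Then $y$ and $z$ are adjacent in $\mathcal G^\circ$ exactly when they are adjacent in $\mathcal G$, in which case no set separates them. Suppose they are nonadjacent. If $z$ is not a descendant of $y$, then $C_y$ cuts $y$ from $z$. Otherwise $z\in\Gamma$ and $y$ is not a descendant of $z$, so $C_z$ does.

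Next let $z\in V\setminus\Gamma$. Adjacency in $\mathcal G^\circ$ now means $z\to y$. If this edge is present, (O1) shows that no set cuts $y$ from $z$. If it is absent, then $z\notin C_y$, and $C_y$ cuts $y$ from $z$.

*Step 4.* If $y\to x\leftarrow z$, the cutting set just exhibited consists of parents of $y$ or of $z$, so it omits $x$. Suppose instead that $x$ is not a collider and $x\notin C$. If $z\in\Gamma\cup W$, the path $y-x-z$ is open, so $C$ does not cut. If $z\in V\setminus\Gamma$, the path must be $z\to x\to y$, and (O1) shows that $C$ does not cut.

Every v-structure of $\mathcal G^\circ$ has its middle node in $\Gamma$. Those with an end in $\Gamma$ are found in step 4, and the others are already oriented in step 3. ∎

**Lemma 4.** *Let $\mathcal H$ be the set of DAGs on $V\cup W$ that have the skeleton and v-structures of $\mathcal G^\circ$ and in which nodes outside $\Gamma$ have no parents. Then $\mathcal H=\{\mathcal F^\circ:\mathcal F\in[\mathcal G]\}$.*

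**Proof.** A graph $\mathcal F\in[\mathcal G]$ gives the same test results as $\mathcal G$. By Lemma 3 it has the same closed nodes, and $\mathcal F^\circ\in\mathcal H$.

For the converse, call an edge $x\to y$ *covered* if the parents of $y$ are exactly $x$ and the parents of $x$. Chickering (1995) proved two facts about finite DAGs. Reversing a covered edge preserves acyclicity and v-structures. Also, two DAGs with the same skeleton and v-structures are linked by a sequence of covered reversals, using only edges on which they differ.

Take such a sequence from $\mathcal G^\circ$ to $H\in\mathcal H$. Each reversed edge has both ends in $\Gamma$. These nodes have the same parents in the small graph as in the full graph, so the edge is covered in the full graph as well. Reverse all its time shifts. Each reversal changes parent sets within one time point only, and any directed cycle would lie within one time point. The new graph therefore belongs to $[\mathcal G]$, and it has the same closed nodes. At the end of the sequence we have $\mathcal F\in[\mathcal G]$ with $\mathcal F^\circ=H$. ∎

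**Proof of Theorem 1.** Since $K\setminus K_1\subseteq O$, Lemma 2 shows that $\mathsf G_1(O)$ accepts exactly when $K\subseteq O$. Assume that it does. By Lemma 2, each bisection finds a new member of $K_1$ when $i=1$ and a new member of $K$ when $i=2$. The two loops end at $S=K_1$ and $S=K$. Each of the $k$ additions costs at most $1+\lceil\log_2p\rceil$ tests, and there are three further tests. Part II has $k+1$ choices of $y$, $(q+1)(k+1)$ choices of $z$ and at most $2^k$ choices of $C$. This gives the count.

Given a skeleton, its v-structures and consistent prescribed orientations, Meek's four rules orient exactly the edges on which all compatible DAGs agree (Meek, 1995). By Lemmas 3 and 4, step 5 therefore directs an edge of $\mathcal G^\circ$ exactly when its direction is constant on $[\mathcal G]$.

The parents of $T$ lie in $\mathrm{MB}$, so $T$ is closed. If $c_j$ is a measured child of $T$ with $j\le f$, then $c_j$ and its parents lie in $\mathrm{MB}\cup\{T\}$. Hence $c_0$ is closed and $a_{-j}\to c_0$ is an edge of $\mathcal G^\circ$. Step 6 thus returns precisely the local structure. Finally, $T$ is closed in every member of $[\mathcal G]$, so it has no unmeasured parent in any of them. ∎

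**Proofs of the corollaries.** For Corollary 1, apply Theorem 1 in breadth-first order to the at most $1+k+\dots+k^d$ nodes concerned, or to all $p$ current nodes.

For Corollary 2, take as the panel the first $1,2,4,\dots$ series, stopping at $\mathcal U$ if necessary, until step 1 accepts. Then complete the algorithm on that panel. The blanket for a panel is contained in the blanket for $\mathcal U$. Acceptance therefore occurs after at most $\lceil\log_2R\rceil$ rejections, with at most $2^{\lceil\log_2R\rceil}<2R$ series. Theorem 1 gives the count. Its statement on unmeasured parents shows that no parent or undirected edge is omitted. ∎

### B. Proof of Theorem 2

(a) Give every series its lag-one self-edge, and add lag-one edges into $a$ from a set of $k$ other series. There are $\binom{p-1}k$ such graphs, each with a different answer. For a fixed random seed the procedure has at most $2^Q$ outputs. Averaging over graphs and seeds gives $2^Q\ge\frac23\binom{p-1}k$. For the whole graph, choose such a set separately for each series. For $f=0$ each blanket then meets exactly $k$ other series, and there are $\binom{p-1}k^p$ graphs.

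(b) Let $\mathcal G_0$ have the lag-one self-edges only. In case (i), also give $a$ self-edges at all lags up to $q$. For $u\ne a$, obtain $\mathcal G_u$ from $\mathcal G_0$ as follows.

- In case (i), add $u_{t-1}\to a_t$ for all $t$.
- In case (ii), add these edges and delete the self-edges of $u$.
- In case (iii), add only $u_{-1}\to a_0$.

We claim that a permitted test $(x,y\mid C)$ with neither $x$ nor $y$ in series $u$ has the same result in $\mathcal G_0$ and $\mathcal G_u$. If one of them lies in a series other than $a$, that series is an entire connected component in both graphs, and the claim follows. Suppose both lie in series $a$. In case (i) they are adjacent in both graphs. In cases (ii) and (iii) both graphs are forests, and the only path between them is the directed path along $a$. This proves the claim.

Fix the seed and run the procedure on $\mathcal G_0$. The tested pairs meet at most $2Q$ series. For every other $u$, the run on $\mathcal G_u$ is identical, although the correct answer differs. Adding the success probability on $\mathcal G_0$ to the average success probability on the $\mathcal G_u$ gives $4/3\le1+2Q/(p-1)$.

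(c) Include all lag-one self-edges and all lag-one edges among the series other than $a$. Add lag-one edges into $a$ from a uniformly random set $B$ of $k$ other series. Then $K=B\cup\{a\}$.

Suppose a test does not involve some $u\in B$. Every node has a parent in series $u$, so the tested nodes are joined through $u$ by an unblocked path without colliders. The test therefore rejects. Fix the seed and consider the run in which every test rejects. The actual run differs from it only if one of its tests involves all of $B$. This has probability at most
$$
Q\binom rk\Big/\binom{p-1}k\le Q\{r/(p-1)\}^k .
$$
The output of that run is correct for at most one $B$, an event of probability at most $1/2$. Hence $2/3\le1/2+Q\{r/(p-1)\}^k$. ∎

### C. Proof of Theorem 3

All constants depend only on $q,\gamma,\rho$ and $L$. By (A3), a series in $K^+$ has fewer than $1/\gamma$ incoming and fewer than $1/\gamma$ outgoing coefficients. Thus $|K^+|$ and the number $D$ of random coefficients are bounded. Let $\theta\in\Theta=[-\gamma,\gamma]^D$ collect these coefficients.

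**Step 1: the decisions that matter.** For (a), the assumption $\bar K\subseteq O$ gives $K=\bar K$. Part I is correct if the tests in its error-free run are decided correctly. By the proof of Lemma 3, part II is then correct if the tests in (O2) accept and the following tests reject:

- the tests in (O1);
- tests of two adjacent nodes;
- tests of two nodes joined by a two-edge path whose middle node is an unconditioned noncollider in $V$.

No other decision affects the output. This list has $O(\log 2p)$ tests and does not depend on $\theta$. For (b) there is one test.

The required acceptances are true conditional independences for every $\theta$. For (O2) and (b), the error of a node is independent of its nondescendants. For part I, the nodes of $\mathrm{An}(O_f)$ at times at least $-q$ form a finite recursive system given the earlier nodes. The law of $T$ given all other nodes of $\mathrm{An}(O_f)$ therefore depends only on $\mathrm{MB}$.

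Fix a required rejection, and let $g(\theta)$ be the conditional covariance of the two tested variables.

**Step 2: $\max_\Theta|g|\ge\nu$ for a constant $\nu>0$.** We select at most four series of $K^+$ and keep a few edges among them. All other coefficients touching these series are set to zero, which makes them independent of the rest of the system. Then $g$ is one of finitely many functions, for given $q$, of the retained coefficients and at most four variances. By continuity and compactness, it suffices to show that it is not identically zero for each choice of the variances.

We use the following consequence of reversibility. If $u$ is a stationary Gaussian AR(1) series with coefficient $\phi\ne0$, if $s'<s$, and if $Z$ is empty or is one node of $u$ later than $s$, then
$$
\operatorname{Cov}(u_s,u_{s'}\mid Z)=\phi^{s-s'}\operatorname{Var}(u_s\mid Z)\ne0. \tag{1}
$$

*Case 1: an edge or an open two-edge path in part II.* Keep only its edges, and let $\beta$ be the product of their coefficients. If the path is directed from $z$ to $y$, then $y$ equals $\beta z$ plus errors independent of $z$ and of the conditioning variables. So $g$ is $\beta$ times a positive conditional variance. Otherwise the path is a contemporaneous fork. Different time points are then independent, and $g$ is $\beta$ times the variance of the middle node.

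*Case 2: an omitted cause.* Suppose the test compares $y$ with $y^*$, and there is a directed path $u_{-l}\to e\to\dots\to y$ whose nodes after the first are unconditioned and at time $0$. Suppose also that the conditioned part $Z$ of series $u$ is empty or is one node later than $-l$. This covers (b) and the uses of (O1) in Lemma 3, where the path has at most three edges. Only these instances of (O1) are needed in Step 1.

Keep the path, with coefficient product $\beta$, and the lag-one self-edge of $u$. Then $y$ and $y^*$ equal $\beta u_{-l}$ and $\beta u_{-l-q-1}$ plus errors that are independent of each other, of $u$ and of the conditioning variables. Thus $g$ is $\beta^2$ times the conditional covariance of $u_{-l}$ and $u_{-l-q-1}$. As the first path coefficient tends to zero, this covariance tends to the nonzero value in (1).

*Case 3: an omitted child.* Suppose the test is $\mathsf G_1(S)$ and $T\to u_j$ with $j\le f$ and $u\notin S$. Keep this edge and the lag-one self-edge of $u$. Series $a$ is now white noise, and $u_f$ is the only conditioned node of $u$. Hence $g$ is a negative multiple of
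$$
\operatorname{Cov}(T,u_f)\operatorname{Cov}(T^*,u_f),
$$
which is nonzero when both retained coefficients are.

In every other rejection in part I, the series of all children of $T$ up to time $f$ belong to $S$. By the proof of Lemma 2, there is a node $u_s\in\mathrm{MB}$ with $u\notin S$, and the conditioned part $Z$ of series $u$ is empty or is $\{u_f\}$ with $f>s$. If $u_s$ is a parent of $T$ or of a later node of series $a$, time invariance puts us in Case 2. One possibility remains.

*Case 4: an omitted co-parent.* Here $T\to c_j\leftarrow u_s$ with $c\in S\setminus\{a\}$ and $0\le j\le f$. Keep these two edges, with coefficients $\alpha$ and $\beta$. Keep also the lag-one self-edges of $u$ and $c$, with coefficients $\phi$ and $\psi$. Replace the conditioned variables of series $c$ by the equivalent variables
$$
Y_{-q}=c_{-q},\qquad Y_t=c_t-\psi c_{t-1}=\alpha a_{t-j}+\beta u_{t-j+s}+\varepsilon_{c,t}\quad(-q<t\le f).
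$$
Let $\Psi$ be the covariance matrix of $Y$ given $Z$ and the conditioned nodes of $a$. The variables $T$ and $T^*$ are independent of each other and of those nodes. Moreover, $T$ enters only $Y_j$, with coefficient $\alpha$. The variable $T^*$ enters only $Y_{j'}$, where $j'=\max(j-q-1,-q)<j$. Its coefficient is $\alpha$ if $j\ge1$ and $\alpha\psi$ if $j=0$. Therefore
$$
g=-\sigma_a^4\,\alpha^2\,\psi^{\mathbf 1\{j=0\}}\,(\Psi^{-1})_{jj'}.
$$
At $\psi=0$, the matrix $\Psi$ is a positive diagonal matrix plus $\beta^2$ times the covariance matrix of $(u_{t-j+s})_t$ given $Z$. By (1), $(\Psi^{-1})_{jj'}$ is then a nonzero multiple of $\beta^2$ plus $O(\beta^4)$. It is nonzero for small $\beta\neq0$, and remains so for small $\psi\ne0$. This completes Step 2.

**Step 3: $g$ is rarely small.** Let $B(\theta)$ be the coefficient operator on $\ell^2(\mathcal U\times\mathbb Z)$, and let $\Lambda$ be the diagonal operator of error variances. The Schur test and (A3) give $\|B\|\le\rho$ on $\Theta$. The covariance operator
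$$
\Sigma(\theta)=(I-B)^{-1}\Lambda(I-B)^{-\mathsf T}
$$
thus has spectrum in $[1/\lambda,\lambda]$, where $\lambda=4L/(1-\rho)^2$.

The operator $B$ is affine in $\theta$, and each partial derivative has norm one. So $\Sigma$ extends holomorphically to a complex neighborhood of $\Theta$ of constant width, on which it stays within $1/(2\lambda)$ of its value at a point of $\Theta$. On that neighborhood every finite principal submatrix has an inverse of norm at most $2\lambda$. By the Schur complement formula, $g$ is holomorphic there and bounded by a constant, whatever the size of the conditioning set.

Choose $\theta^\circ\in\Theta$ with $|g(\theta^\circ)|\ge\nu$. For $\theta'\in\partial\Theta$, put $F(s)=g(\theta^\circ+s(\theta'-\theta^\circ))$. This function is uniformly bounded on a fixed convex complex neighborhood of $[0,1]$, and $|F(0)|\ge\nu$. Map that neighborhood conformally onto the unit disk, fixing $0$, and take a smaller disk centered at $0$ that contains the image of $[0,1]$ in its interior.

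Jensen's formula bounds the number of zeros in the smaller disk by a constant $J\ge1$. Divide out their Blaschke factors and apply Harnack's inequality to the logarithm of the modulus of the quotient. This gives
$$
|F(s)|\ge\nu'\prod_{i=1}^{J'}|s-s_i|,\qquad 0\le s\le1,
$$
where the $s_i$ are these zeros, $J'\le J$, and $\nu'>0$ is a constant. Hence $\{s\in[0,1]:|F(s)|\le\epsilon\}$ has length $O(\epsilon^{1/J})$.

Under the uniform law on $\Theta$, the radial coordinate $s$ about $\theta^\circ$ has conditional density $Ds^{D-1}\le D$. The density of $\theta$ is at most $L^D$, and conditional variances are at most $\lambda$. The population partial correlation $r$ of the test therefore satisfies
$$
P(|r|<\kappa)=O(\kappa^{1/J}).
$$
For large $M$, a union bound over the list in Step 1 shows that, with probability at least $1-\delta/2$, every required rejection has $|r|\ge\kappa$.

**Step 4: sampling error.** Condition on $\theta$. Let $v$ be the number of coordinates of a piled row that are used. Thus $v\le p(2q+2)$ in (a) and $v=|C|+2$ in (b). The projections of the $N$ rows on a fixed unit vector form a Gaussian vector whose covariance has norm at most $(2q+2)\lambda$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), their mean square differs from its expectation by more than $x\le1$ with probability at most $2\exp(-\nu''Nx^2)$, for a constant $\nu''>0$.

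Take a union bound over a $1/4$-net of the sphere with at most $9^v$ points. With probability at least $1-\delta/2$, the sample second moment matrix has operator norm error
$$
O\Big(\sqrt{\{v+\log(1/\delta)\}/N}\Big).
$$
Partial correlations are Lipschitz in operator norm on matrices with spectrum in $[1/(2\lambda),2\lambda]$, uniformly over conditioning sets. For large $M$, the stated sample sizes make all their errors smaller than $\kappa/2$. Every decision listed in Step 1 is then correct, which proves both parts. ∎

## References

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*.

Cochrane, D. and Orcutt, G. H. (1949). Application of least squares regression to relationships containing auto-correlated error terms. *J. Amer. Statist. Assoc.* **44** 32–61.

Deng, W., Geng, Z. and Li, H. (2013). Learning local directed acyclic graphs based on multivariate time series data. *Ann. Appl. Stat.* **7** 1663–1683.

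Du, D.-Z. and Hwang, F. K. (2000). *Combinatorial Group Testing and Its Applications*, 2nd ed. World Scientific.

Entner, D. and Hoyer, P. O. (2010). On causal discovery from time series data using FCI. *Proc. PGM*.

Fesanghary, M. (2026). CEDAR: Causal edge discovery for autoregressive processes. arXiv:2607.20696.

Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Geiger, P., Zhang, K., Schölkopf, B., Gong, M. and Janzing, D. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *Proc. ICML*.

Gupta, S., Childers, D. and Lipton, Z. C. (2023). Local causal discovery for estimating causal effects. *Proc. CLeaR*.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

Li, Z., Zhang, H., Wang, R., Cai, R., Zhang, K. and Xie, F. (2026). Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866.

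Mastakouri, A. A., Schölkopf, B. and Janzing, D. (2021). Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *Proc. ICML*.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *Proc. UAI*.

Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Reale, M., Lin, A., Tunnicliffe Wilson, G., Price, C. and Robertson, B. (2026). Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability. arXiv:2611.40799.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**.

Runge, J. (2020). Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. *Proc. UAI*.

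Schubert, M., Claassen, T. and Magliacane, S. (2026). Local causal discovery for statistically efficient causal inference. *Proc. AISTATS*. arXiv:2510.14582.

Thams, N., Søndergaard, R., Weichwald, S. and Peters, J. (2024). Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. *J. Mach. Learn. Res.* **25**.

Tsamardinos, I., Brown, L. E. and Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Mach. Learn.* **65** 31–78.

Wang, C., Zhou, Y., Zhao, Q. and Geng, Z. (2014). Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Comput. Statist. Data Anal.* **77** 252–266.

Xie, F. et al. (2024). Local causal structure learning in the presence of latent variables. arXiv:2405.16225.
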